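# Sharp exponents in the structural assumption for elliptic control problems with controls appearing nonlinearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Neumann problem in dimension $N\ge2$ is considered, where a box-constrained control may enter the equation nonlinearly and is absent from the objective. The derivative of the cost integrand belongs to $L^p$, $N/2<p<\infty$. We determine the exponents $\gamma$ for which the structural assumption $|\{|\sigma|<\varepsilon\}|\le K\varepsilon^\gamma$ on the switching function makes first-order conditions sufficient for local optimality in $L^2$. For the Pontryagin principle, the exact condition is $1/\gamma+1/p\le 2/N$. If the Hamiltonian is convex in the control, it is $\gamma>1$ together with $1/\gamma+1/p\le4/N$. For three-dimensional tracking problems with targets in $L^2$, the thresholds are $6$ and $6/5$. Counterexamples are constructed for all remaining exponents. Those below $6/5$ are governed by the standard bilinear equation.

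## 1. Introduction

We study the optimal control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\int_\Omega L(x,y_u(x))\,dx,\qquad 
\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},
$$

where $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The assumptions on the data are listed in Section 2. They include $\partial_yL(\cdot,0)\in L^p(\Omega)$. For the tracking functional $\frac12\|y-y_d\|_{L^2(\Omega)}^2$, this means $y_d\in L^p(\Omega)$.

Let $\bar u$ be a stationary control with state $\bar y$ and adjoint state $\bar\varphi$. The Hamiltonian and the switching function are

$$
H(x,y,\varphi,u)=L(x,y)+\varphi f(x,y,u),\qquad \sigma=\bar\varphi\,\partial_uf(\cdot,\bar y,\bar u).
$$

The *structural assumption* with exponent $\gamma\in(0,\infty)$ reads

$$
(S_\gamma)\qquad \exists K>0:\quad |\{x\in\Omega:|\sigma(x)|<\varepsilon\}|\le K\varepsilon^\gamma\quad\forall\varepsilon>0 .
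$$

For $N\in\{2,3\}$, Casas and Tröltzsch [2] derive local optimality from it in two situations, with no condition on $J''(\bar u)$. If $\gamma=\infty$, meaning that $|\sigma|$ is bounded away from zero, then $\bar u$ is a local solution in the sense of $L^\infty(\Omega)$. If $\gamma>1$ and the Legendre–Clebsch condition

$$
\partial_u^2H(x,\bar y(x),\bar\varphi(x),s)\ge\nu\qquad\text{for a.a. }x\in\Omega\text{ and all }s\in[\alpha,\beta] \tag{1.2}
$$

holds with $\nu>0$, then $\bar u$ is a local solution in the sense of $L^2(\Omega)$. We ask how far these hypotheses can be relaxed.

**Main difficulty.** The requirement $\nu>0$ excludes all equations that are affine in $u$, and all adjoint states that have a zero. Without it, the mixed term

$$
\int_\Omega\bar\varphi\,\partial_y\partial_uf\;v\,z_v\,dx \tag{1.3}
$$

of $J''(\bar u)v^2$ must be absorbed by the first-order growth $\|v\|_{L^1}^{1+1/\gamma}$. Here $z_v$ is the linearized state. In dimension three, the energy estimate bounds (1.3) by $C\|v\|_{L^1}^{5/3}$ for bounded $v$, which calls for $\gamma>3/2$. For targets in $L^2$, the true threshold lies strictly between $1$ and $3/2$.

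**Main results.**

**Theorem 1.1.** *Fix $N\ge2$, $N/2<p<\infty$ and $0<\gamma<\infty$. Consider all problems satisfying (A1)–(A3) below and all their stationary controls satisfying $(S_\gamma)$.*

*(i) The Pontryagin principle implies local optimality in $L^2(\Omega)$ throughout this class if and only if*
$$\frac1\gamma+\frac1p\le\frac2N. \tag{1.4}$$

*(ii) Condition (1.2) with $\nu=0$ implies local optimality in $L^2(\Omega)$ throughout this class if and only if*
$$\gamma>1\qquad\text{and}\qquad\frac1\gamma+\frac1p\le\frac4N. \tag{1.5}$$

We also show that, under (A1)–(A3), stationarity and (1.2) with $\nu>0$ are sufficient by themselves. For $p=2$, the exact requirements are as follows.

| Hypothesis on the stationary control | $N=2$ | $N=3$ |
|---|---|---|
| none | no finite $\gamma$ suffices | no finite $\gamma$ suffices |
| Pontryagin principle | $\gamma\ge2$ | $\gamma\ge6$ |
| (1.2) with $\nu=0$ | $\gamma>1$ | $\gamma\ge6/5$ |
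| (1.2) with $\nu>0$ | $(S_\gamma)$ is not needed | $(S_\gamma)$ is not needed |

Theorem 1.1 also holds for local optimality in $L^\infty(\Omega)$, except in part (ii) when $\gamma=1$ and $1+1/p\le4/N$. In that case we prove $L^\infty$-local optimality if $N=2$, or if $N=3$ and $\bar\varphi$ is Lipschitz. We leave open the $L^\infty$ question for $\gamma=1$, $N=3$, $p\ge3$ and non-Lipschitz $\bar\varphi$.

Part (ii) is the diagonal case of a sharp criterion with two exponents, one for $\bar\varphi$ and one for the growth of the Hamiltonian (Theorems 4.1 and 5.1). The sufficiency proof rests on two facts. An exponent $\gamma>1$ prevents $\bar\varphi$ from changing sign. Harnack's inequality then controls $\bar\varphi$ near its zeros with the exponent $2-N/p$, however small its Hölder exponent may be. The thresholds are therefore the same for measurable coefficients as for the Laplacian.

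**Earlier work.** Measure conditions of the type $(S_\gamma)$ were used for regularization and discretization estimates in [12, 6]. Casas, D. Wachsmuth and G. Wachsmuth combined $(S_1)$ with a second-order condition, for additive controls in [3] and for bilinear controls in [4]. For additive controls, (1.3) is absent. If also $N\le3$, then $J''$ is bounded on $L^1\times L^1$, and the sufficiency of $\gamma>1$ is immediate.

Bayen, Bonnans and Silva [1] characterize quadratic growth at strong minima by quadratic growth of the Hamiltonian and a second-order condition. More recent work on second-order conditions without a Tikhonov term includes [7, 11]. The dominance of the mixed term at small scales has been used to prove bang-bang properties in bilinear problems; see [9]. To our knowledge, the thresholds (1.4) and (1.5), and the failure of local optimality for exponents $\gamma>1$ in bilinear problems, are new.

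Section 2 contains the assumptions and an expansion of $J$. Section 3 deals with the adjoint state. The sufficiency theorems are proved in Section 4, and the examples are constructed in Section 5.

## 2. Assumptions and preliminary results

The following assumptions hold throughout.

**(A1)** $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded connected Lipschitz domain with boundary $\Gamma$, and $-\infty<\alpha<\beta<\infty$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)+a_0y$ is uniformly elliptic with coefficients in $L^\infty(\Omega)$, and $a_0\ge0$, $a_0\not\equiv0$.

**(A2)** $f$ is a Carathéodory function of class $C^2$ in $(y,u)$, with $\partial_yf\le0$ and $f(\cdot,0,0)\in L^q(\Omega)$ for some $q>N/2$. Its first and second derivatives in $(y,u)$ are bounded on $\Omega\times[-M,M]^2$ for every $M$.

**(A3)** $L$ is a Carathéodory function of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$ and $\partial_yL(\cdot,0)\in L^p(\Omega)$, where $N/2<p<\infty$. Moreover, $\partial_y^2L$ is bounded on $\Omega\times[-M,M]$ for every $M$.

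We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$ and set

$$
\mu=2-\frac Np\in(0,2),\qquad \theta=\frac{2+\mu}N=\frac4N-\frac1p .
$$

By the standard theory of monotone equations, (1.1) has a unique solution in $H^1(\Omega)\cap C(\bar\Omega)$, bounded uniformly for $u\in\mathcal U_{ad}$; cf. [2] and [10, Theorem 3.14]. We fix $\bar u\in\mathcal U_{ad}$ with state $\bar y$. The adjoint state $\bar\varphi\in H^1(\Omega)$ solves

$$
A^*\bar\varphi=\partial_yf(x,\bar y,\bar u)\bar\varphi+\partial_yL(x,\bar y)\ \text{ in }\Omega,\qquad\partial_{n_{A^*}}\bar\varphi=0\ \text{ on }\Gamma, \tag{2.1}
$$

and is Hölder continuous on $\bar\Omega$ by [10, Theorem 3.14].

The control $\bar u$ is *stationary* if $\sigma(x)(s-\bar u(x))\ge0$ for a.a. $x$ and all $s\in[\alpha,\beta]$. It satisfies the *Pontryagin principle* if $\bar u(x)$ minimizes $H(x,\bar y(x),\bar\varphi(x),\cdot)$ on $[\alpha,\beta]$ for a.a. $x$. Since $\mathcal U_{ad}$ is bounded in $L^\infty(\Omega)$, local optimality in $L^1(\Omega)$ and in $L^2(\Omega)$ are equivalent. Both imply local optimality in $L^\infty(\Omega)$.

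For $u\in\mathcal U_{ad}$ we define

$$
d_u=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u),\qquad 
D(u)=\int_\Omega\big[H(x,\bar y,\bar\varphi,u)-H(x,\bar y,\bar\varphi,\bar u)\big]dx=\int_\Omega\bar\varphi\,d_u\,dx .
$$

Then $|d_u|\le C|u-\bar u|$. Under the Pontryagin principle,

$$
D(u)=\int_\Omega|\bar\varphi|\,|d_u|\,dx. \tag{2.2}
$$

Let $G=A^{-1}$ be the solution operator of the linear Neumann problem and $G^*$ its adjoint. Put $k(r)=r^{2-N}$ if $N\ge3$ and $k(r)=1+|\log r|$ if $N=2$.

**Lemma 2.1.** *The operator $G$ has a kernel with $0\le G(x,\xi)\le Ck(|x-\xi|)$. If $0\le w\le1$ and $m=\|w\|_1$, then*

$$
\int_\Omega|x-\xi|^{\tau-N}w(\xi)\,d\xi\le C_\tau m^{\tau/N}\qquad(0<\tau\le N), \tag{2.3}
$$
$$
\|Gw\|_\infty+\|G^*w\|_\infty\le Cm^{1/N}, \tag{2.4}
$$
$$
\|Gw\|_2^2\le C_\tau m^{1+\tau/N}\qquad(0<\tau<\min\{N,4\}). \tag{2.5}
$$

*For $N\le3$, (2.5) also holds with $\tau=N$.*

*Proof.* For $0<t\le1$, the semigroup $e^{-tA}$ has a nonnegative kernel bounded by $Ct^{-N/2}e^{-c|x-\xi|^2/t}$; see [5, Corollary 6.1]. We write
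$$G=\int_0^1e^{-tA}dt+Ge^{-A}.$$
The kernel of the integral is at most $Ck(|x-\xi|)$. The last operator is positive and bounded from $L^1(\Omega)$ to $L^\infty(\Omega)$, so its kernel is nonnegative and bounded.

Splitting the integral at $|x-\xi|=m^{1/N}$ gives (2.3). Since $k(r)\le Cr^{1-N}$ for bounded $r$, (2.4) follows.

If $\tau<\min\{N,4\}$, then $k(r)\le Cr^{\tau/2-N}$. By the composition formula for Riesz kernels, the kernel of $G^*G$ is at most $C|x-\xi|^{\tau-N}$. Now (2.5) follows from (2.3) and $\|Gw\|_2^2=\int_\Omega w\,G^*Gw\,dx$. For $N\le3$ we have $\operatorname{ess\,sup}_\xi\|G(\cdot,\xi)\|_2<\infty$, hence $\|Gw\|_2\le Cm$. ∎

The next lemma is the growth estimate of [2, 3], with its dependence on the amplitude made explicit.

**Lemma 2.2.** *Let $g\ge0$ satisfy $|\{g<\varepsilon\}|\le K\varepsilon^\gamma$ for all $\varepsilon>0$. If $\|w\|_\infty\le\delta$, then*
$$
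\int_\Omega g|w|\,dx\ge\tfrac12(2K\delta)^{-1/\gamma}\|w\|_1^{1+1/\gamma}.
$$

*Proof.* For each $\varepsilon>0$, the integral is at least $\varepsilon(\|w\|_1-\delta K\varepsilon^\gamma)$. For $w\ne0$, choose $\varepsilon^\gamma=\|w\|_1/(2K\delta)$. ∎

As is customary for strong minima (cf. [1]), we expand $J$ with respect to the state only.

**Lemma 2.3.** *Let $u\in\mathcal U_{ad}$ and $\psi_u=G^*(|\bar\varphi|\,|u-\bar u|)$. Then $|y_u-\bar y|\le G|d_u|$, and with $C$ independent of $u$,*

$$
|J(u)-J(\bar u)-D(u)|\le C\Big(\int_\Omega|d_u|\,\psi_u\,dx+\big\|G|d_u|\big\|_2^2\Big). \tag{2.6}
$$

*Proof.* The function $z=y_u-\bar y$ solves the Neumann problem $Az+c_uz=d_u$, where
$$c_u=-\int_0^1\partial_yf(\cdot,\bar y+tz,u)\,dt\ge0.$$
Hence $(A+c_u)(G|d_u|\pm z)\ge0$, and the weak maximum principle gives $|z|\le G|d_u|$.

Testing (2.1) with $z$, and the difference of the state equations with $\bar\varphi$, we obtain

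$$
\int_\Omega\partial_yL(x,\bar y)z\,dx=D(u)+\int_\Omega\bar\varphi\,\big[f(x,y_u,u)-f(x,\bar y,u)-\partial_yf(x,\bar y,\bar u)z\big]dx .
$$

By (A2), the bracket is bounded in modulus by $C(|u-\bar u|\,|z|+z^2)$. By (A3), the left-hand side differs from $J(u)-J(\bar u)$ by at most $C\|z\|_2^2$. Inserting $|z|\le G|d_u|$ and transposing $G$ proves (2.6). ∎

## 3. The structural assumption and the adjoint state

Since $|\sigma|\le C|\bar\varphi|$, assumption $(S_\gamma)$ implies

$$
(\Phi_\gamma)\qquad\exists K>0:\quad|\{x\in\Omega:|\bar\varphi(x)|<\varepsilon\}|\le K\varepsilon^\gamma\quad\forall\varepsilon>0 .
$$

Both conditions become weaker when $\gamma$ decreases. We rewrite (2.1) as

$$
\int_\Omega\sum_{i,j}a_{ij}\,\partial_{x_i}w\,\partial_{x_j}\bar\varphi\,dx=\int_\Omega gw\,dx\qquad\forall w\in H^1(\Omega), \tag{3.1}
$$

where $g=(\partial_yf(\cdot,\bar y,\bar u)-a_0)\bar\varphi+\partial_yL(\cdot,\bar y)\in L^p(\Omega)$.

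**Lemma 3.1.** *If $(\Phi_\gamma)$ holds with $\gamma>1$, then $\bar\varphi$ does not change sign.*

*Proof.* We use the classical truncation $w_\varepsilon=\max\{-1,\min\{1,\bar\varphi/\varepsilon\}\}$. Testing (3.1) with $w_\varepsilon$ gives $\varepsilon\|\nabla w_\varepsilon\|_2^2\le C\|g\|_1$. The gradient of $w_\varepsilon$ vanishes a.e. outside $\{|\bar\varphi|<\varepsilon\}$. Therefore

$$
\|\nabla w_\varepsilon\|_1\le(K\varepsilon^\gamma)^{1/2}\|\nabla w_\varepsilon\|_2\le C\varepsilon^{(\gamma-1)/2}\to0\qquad(\varepsilon\to0).
$$

Since $w_\varepsilon\to\operatorname{sign}\bar\varphi$ in $L^1(\Omega)$, the distributional gradient of $\operatorname{sign}\bar\varphi$ is zero. As $\Omega$ is connected, this function is constant a.e. ∎

**Lemma 3.2.** *Suppose that $\bar\varphi$ does not change sign. Then there are a constant $C$ and a bounded nondecreasing function $\omega\ge0$, with $\omega(r)\to0$ as $r\to0$, such that*

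$$
|\bar\varphi(\xi)|\le C|\bar\varphi(x)|+\omega(|x-\xi|)\,|x-\xi|^\mu\qquad\forall x,\xi\in\bar\Omega. \tag{3.2}
$$

*Proof.* We may assume $\bar\varphi\ge0$. We use the inhomogeneous Harnack inequality [8, Theorems 8.17 and 8.18]. It states that a nonnegative weak solution $w$ of $-\operatorname{div}(\tilde a\nabla w)=\tilde g$ in $B_{4r}$, with $\tilde a$ bounded and uniformly elliptic, satisfies

$$
\sup_{B_r}w\le C\Big(\inf_{B_r}w+r^{2-N/p}\|\tilde g\|_{L^p(B_{4r})}\Big).
$$

Near a boundary point, reflect $\bar\varphi$ and $g$ evenly across the Lipschitz graph. The reflected function solves an equation of this type; see [10, Section 3.1]. Thus $\bar\Omega$ is covered by finitely many open sets $U_j$, on each of which a nonnegative continuous extension of $\bar\varphi$ solves such an equation with right-hand side $g_j\in L^p(U_j)$.

Choose $r_0>0$ so that every ball $B_{4r_0}(x)$, $x\in\bar\Omega$, lies in some $U_j$. For $|x-\xi|\le r_0$, we obtain (3.2) with
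$$\omega(r)=C\sup_{j,x}\|g_j\|_{L^p(U_j\cap B_{4r}(x))}.$$
This tends to zero with $r$ because $p<\infty$. For $r>r_0$, let $\omega(r)$ be a sufficiently large constant. ∎

**Corollary 3.3.** *If $(\Phi_\gamma)$ and (1.4) hold, then $\bar\varphi$ has no zero in $\bar\Omega$.*

*Proof.* Condition (1.4) means $\mu\gamma\ge N$. In particular $\gamma>1$, so (3.2) is available. If $\bar\varphi(x_0)=0$, then $|\bar\varphi|\le\omega(r)r^\mu$ on $\Omega\cap B_r(x_0)$. Since $\Omega$ is Lipschitz, for small $r$ we get

$$
cr^N\le|\Omega\cap B_r(x_0)|\le K\omega(r)^\gamma r^{\mu\gamma}=o(r^N),
$$

which is a contradiction. ∎

**Lemma 3.4.** *Suppose that $\bar\varphi$ does not change sign. For $u\in\mathcal U_{ad}$ and $m=\|u-\bar u\|_1$, we have*

$$
\psi_u(x)\le Cm^{1/N}|\bar\varphi(x)|+R(m)\qquad\text{for a.a. }x\in\Omega, \tag{3.3}
$$

*where $R(m)=Cm$ if $\theta\ge1$, and $R(m)=o(m^\theta)$ as $m\to0$ if $\theta<1$.*

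*Proof.* By (3.2) and Lemma 2.1,

$$
\psi_u(x)\le Cm^{1/N}|\bar\varphi(x)|+C\int_\Omega k(|x-\xi|)\,\omega(|x-\xi|)\,|x-\xi|^\mu\,|u(\xi)-\bar u(\xi)|\,d\xi .
$$

If $\theta\ge1$, then $k(r)r^\mu$ is bounded for bounded $r$, and the integral is at most $Cm$.

If $\theta<1$, then $N\ge3$ and $k(r)r^\mu=r^{\theta N-N}$. Split the integral at an arbitrary radius $r_1>0$. By (2.3), it is at most $C\omega(r_1)m^\theta+Cr_1^{\theta N-N}m$, uniformly in $x$ and $u$. Divide by $m^\theta$, let $m\to0$, and then let $r_1\to0$. ∎

## 4. Sufficient optimality conditions

We measure the growth of the Hamiltonian by a second exponent $\lambda>0$:

$$
(D_\lambda)\qquad\exists c>0:\quad D(u)\ge c\,\|u-\bar u\|_1^{1+1/\lambda}\quad\forall u\in\mathcal U_{ad}.
$$

This condition implies $(\Phi_\lambda)$, as one sees by taking $|u-\bar u|=(\beta-\alpha)/2$ on $\{|\bar\varphi|<\varepsilon\}$ and $u=\bar u$ elsewhere. When $(\Phi_\gamma)$ and $(D_\lambda)$ are imposed together, it is therefore no restriction to assume $\lambda\le\gamma$.

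**Theorem 4.1.** *Let $\bar u$ satisfy the Pontryagin principle and one of the following conditions.*

*(a) $\bar\varphi$ has no zero in $\bar\Omega$. This holds in particular under $(\Phi_\gamma)$ and (1.4).*

*(b) $(\Phi_\gamma)$ and $(D_\lambda)$ hold, where $0<\lambda\le\gamma<\infty$ and*

$$
\gamma\lambda>1,\qquad(1+\gamma)\Big(\frac4N-\frac1p\Big)\ge1+\frac1\lambda. \tag{4.1}
$$

*Then for every $\eta>0$ there is $\varepsilon>0$ such that*

$$
|J(u)-J(\bar u)-D(u)|\le\eta\,D(u)\qquad\forall u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|_1\le\varepsilon. \tag{4.2}
$$

*In particular, $\bar u$ is a local solution in the sense of $L^2(\Omega)$. In case (b) it is strict.*

*Proof.* Write $m=\|u-\bar u\|_1$, $n=\|d_u\|_1$ and $D=D(u)$. Then $n+D\le Cm$. We show that the right-hand side of (2.6) is at most $o(1)D$ as $m\to0$.

(a) The second sentence is Corollary 3.3. By (2.2), $n\le CD$. By (2.4) and (2.5) with $\tau=1$, the right-hand side of (2.6) is at most $Cm^{1/N}n\le Cm^{1/N}D$.

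(b) Since $\lambda\le\gamma$, (4.1) yields $\gamma>1$ and $\theta\gamma\ge1$. As $\theta<4/N$, we can choose $\tau$ with $N/\gamma<\tau<\min\{N,4\}$. Lemma 2.2, applied to (2.2), and $(D_\lambda)$ give

$$
n\le CD^{\gamma/(1+\gamma)},\qquad m\le CD^{\lambda/(1+\lambda)}. \tag{4.3}
$$

Hence, by (2.5),

$$
\big\|G|d_u|\big\|_2^2\le Cn^{\tau/N-1/\gamma}\,n^{1+1/\gamma}\le o(1)D .
$$

By Lemma 3.1, we may apply Lemma 3.4. Together with (2.2), it gives

$$
\int_\Omega|d_u|\psi_u\,dx\le Cm^{1/N}D+nR(m).
$$

If $\theta\ge1$, then (4.3) shows that
$$nR(m)\le CD^{\frac\gamma{1+\gamma}+\frac\lambda{1+\lambda}}.$$
The exponent exceeds $1$ because $\gamma\lambda>1$. If $\theta<1$, then
$$nR(m)\le o(1)\,D^{\frac\gamma{1+\gamma}+\frac{\theta\lambda}{1+\lambda}}.$$
This exponent is at least $1$ by the second inequality in (4.1). In both cases $nR(m)\le o(1)D$. ∎

**Corollary 4.2.** *Let $\bar u$ be stationary and satisfy (1.2) with $\nu=0$. If $(S_\gamma)$ and (1.5) hold, then there are $c,\varepsilon>0$ such that*

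$$
J(u)\ge J(\bar u)+c\,\|u-\bar u\|_1^{1+1/\gamma}\qquad\forall u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|_2\le\varepsilon .
$$

*Proof.* Stationarity and (1.2) with $\nu\ge0$ imply the Pontryagin principle and

$$
D(u)\ge\int_\Omega|\sigma|\,|u-\bar u|\,dx+\frac\nu2\|u-\bar u\|_2^2. \tag{4.4}
$$

Thus $(D_\gamma)$ holds by Lemma 2.2. For $\lambda=\gamma$, condition (4.1) is (1.5). Apply Theorem 4.1(b) with $\eta=1/2$. ∎

**Corollary 4.3.** *Let $\bar u$ be stationary and satisfy (1.2) with $\nu>0$. Then there is $\varepsilon>0$ such that*

$$
J(u)\ge J(\bar u)+\frac12\int_\Omega|\sigma|\,|u-\bar u|\,dx+\frac\nu4\|u-\bar u\|_2^2\qquad\forall u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|_2\le\varepsilon .
$$

*Proof.* We have $\nu\le\bar\varphi\,\partial_u^2f\le C|\bar\varphi|$ a.e., so the continuous function $\bar\varphi$ has no zero. Apply Theorem 4.1(a) with $\eta=1/2$ and use (4.4). ∎

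The $L^2$-sufficiency theorem of [2] assumes, in addition to $\nu>0$, either $\gamma>1$ or positivity of $J''(\bar u)$ on the critical cone. Under (A1)–(A3), Corollary 4.3 gives quadratic growth without either.

For local optimality in $L^\infty(\Omega)$, we can also reach $\gamma=1$. In this case $\bar\varphi$ may change sign.

**Theorem 4.4.** *Let $\bar u$ be stationary and satisfy $(S_1)$ and (1.2) with $\nu=0$. Assume that $N=2$, or that $N=3$ and $\bar\varphi$ is Lipschitz on $\bar\Omega$. Then there are $c,\delta>0$ such that*

$$
J(u)\ge J(\bar u)+c\,\|u-\bar u\|_1^2\qquad\forall u\in\mathcal U_{ad}\text{ with }\|u-\bar u\|_\infty\le\delta .
$$

*Proof.* In both cases, $k(|x-\xi|)\,|\bar\varphi(x)-\bar\varphi(\xi)|$ is bounded. For $N=2$ this follows from Hölder continuity. Hence (3.3) holds with $R(m)=Cm$. By (2.2), (2.6) and (2.5) with $\tau=N$,

$$
|J(u)-J(\bar u)-D(u)|\le Cm^{1/N}D(u)+Cm^2 .
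$$

Lemma 2.2 and (4.4) give $m^2\le C\delta D(u)$, and $m\le\delta|\Omega|$. For small $\delta$, the right-hand side is therefore at most $D(u)/2$, and the assertion follows. ∎

## 5. Examples

Let $\Omega$ be a bounded Lipschitz domain containing $\bar B_2(0)$, let $[\alpha,\beta]=[0,1]$, and put $x^*=(\frac12,0,\dots,0)$. As in the examples of [2], we prescribe the adjoint state and adapt the target to it.

Let $\varphi\in W^{2,p}(\Omega)$ be nonnegative and constant near $\Gamma$. Let $h(x,u)$ be a polynomial in $u$ with bounded coefficients and $h(x,0)=0$. We consider

$$
\begin{gathered}
J(u)=\int_\Omega\Big(\frac12y_u^2-y_d\,y_u\Big)dx,\qquad y_d=\Delta\varphi-\varphi\in L^p(\Omega),\\
-\Delta y+y+uy=h(x,u)\ \text{ in }\Omega,\qquad\partial_ny=0\ \text{ on }\Gamma .
\end{gathered} \tag{5.1}
$$

For $p\ge2$, $J$ is the tracking functional up to a constant. Assumptions (A1)–(A3) hold with $A=-\Delta+\frac12$ and $f=h(x,u)-\chi(u)y$, where $\chi\ge0$ is smooth and $\chi(u)=u+\frac12$ on $[0,1]$.

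The control $\bar u=0$ has $\bar y=0$, $\bar\varphi=\varphi$, $\sigma=\varphi\,\partial_uh(\cdot,0)$ and $d_u=h(\cdot,u)$. Testing the state equation with $\varphi$ yields the identity

$$
J(u)-J(\bar u)=\int_\Omega\varphi\,h(x,u)\,dx-\int_\Omega\varphi\,u\,y_u\,dx+\frac12\|y_u\|_2^2. \tag{5.2}
$$

If $h\ge0$ on $\Omega\times[0,1]$, then $\bar u$ satisfies the Pontryagin principle, and

$$
0\le y_u\le Gh(\cdot,u)\ \text{ in }\Omega,\qquad y_u(x)\ge c_N\int_{B_1(0)}|x-\xi|^{2-N}h(\xi,u(\xi))\,d\xi\ \text{ for }x\in B_1(0). \tag{5.3}
$$

The first two inequalities follow from the maximum principle and Lemma 2.3. For the last one, observe that $-\Delta y_u+2y_u\ge h(\cdot,u)$ and compare with the Dirichlet problem for $-\Delta+2$ in $B_2(0)$. Its Green function is at least $c_N|x-\xi|^{2-N}$ on $B_1(0)\times B_1(0)$.

The counterexamples perturb the control on two sets. On the first, $\varphi$ is small, so the state can be raised at little cost. On the second, $h$ is small and $\varphi$ is comparatively large, so the raised state makes the negative term in (5.2) dominate.

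### 5.1. Example 1: a bilinear problem that fails at a single point

Assume

$$
\theta<1,\qquad0<\lambda\le\gamma,\qquad\mu<N/\gamma,\qquad\theta(1+\gamma)<1+1/\lambda. \tag{5.4}
$$

We construct a problem (5.1), affine in $u$, in which $\bar u=0$ satisfies $(\Phi_\gamma)$ and $(S_\lambda)$ but is not a local solution, even in $L^\infty(\Omega)$.

*Choice of the exponents.* We have $\max\{1,\theta\gamma\}+\theta<1+1/\lambda$. Indeed, this is the last condition of (5.4) if $\theta\gamma\ge1$, and otherwise $\theta<1/\gamma\le1/\lambda$. Fix $\kappa\ge1$ with
$$\kappa>\theta\gamma,\qquad\kappa+\theta<1+1/\lambda.$$
For $s>0$ put

$$
t=\mu+s,\qquad a=\frac N\gamma-s,\qquad\ell=\frac N\lambda,\qquad\zeta=\kappa(N+s)+2+t .
$$

We choose $s$ so small that

$$
t<a,\qquad2+t<\min\{N,4\},\qquad\zeta<\kappa(N+a+s),\qquad\zeta<N+\ell. \tag{5.5}
$$

This is possible because all four inequalities hold strictly at $s=0$. Note that $a+s\le\ell$, and hence $\ell-t>s$.

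*The data.* Let $\Sigma_\pm=\{x:\pm x_1>|x|/2\}$. Take nonnegative functions $\eta_\pm\in C^\infty(\mathbb R^N\setminus\{0\})$, homogeneous of degree zero, with $\eta_++\eta_-=1$ and $\eta_\pm=1$ on $\Sigma_\pm$. In $B_1(0)$ define

$$
\varphi=|x|^a+\eta_+|x|^t,\qquad b=|x|^{\ell-t}+\eta_-|x|^s .
$$

Extend both functions so that they are smooth and positive in $\bar\Omega\setminus\{0\}$ and constant near $\Gamma$. Set $h(x,u)=b(x)u$.

Near the origin, $|\nabla^2\varphi|\le C|x|^{t-2}$. Since $t>2-N/p$, we have $\varphi\in W^{2,p}(\Omega)$. In $B_1(0)$,

$$
\varphi\ge|x|^{N/\gamma},\qquad\sigma=\varphi b\ge\eta_+|x|^\ell+\eta_-|x|^{a+s}\ge|x|^{N/\lambda}.
$$

Thus $(\Phi_\gamma)$ and $(S_\lambda)$ hold.

*The perturbation.* Fix any $\delta\in(0,1]$. For $0<r<1$ put $\rho=r^\kappa$ and

$$
E_+=\Sigma_+\cap B_r(0),\qquad E_-=\Sigma_-\cap B_\rho(0),\qquad u=\delta\,\mathbf 1_{E_+\cup E_-}.
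$$

On $E_+$ we have $|x|^t\le\varphi\le2|x|^t$ and $b=|x|^{\ell-t}$. On $E_-$ we have $\varphi=|x|^a$ and $|x|^s\le b\le2|x|^s$.

We estimate the three terms of (5.2) as $r\to0$. By (5.5),

$$
\int_\Omega\varphi bu\,dx\le C\big(r^{N+\ell}+\rho^{N+a+s}\big)=o(r^\zeta).
$$

Keeping only the contribution of $E_-$ in (5.3), we find $y_u\ge c\,\delta\,r^{2-N}\rho^{N+s}$ on $E_+$. Therefore

$$
\int_\Omega\varphi\,u\,y_u\,dx\ge c\,\delta^2\,r^{N+t}\,r^{2-N}\rho^{N+s}=c\,\delta^2r^\zeta .
$$

Finally, choose $\tau$ with $2+t<\tau<\min\{N,4\}$. By (5.3) and (2.5),

$$
\|y_u\|_2^2\le C\big(\rho^{2s+N+\tau}+r^{2(\ell-t)+N+\tau}\big)=o(r^\zeta).
$$

Here we used $\kappa(2s+N+\tau)>\zeta$ and
$$2(\ell-t)+N+\tau=N+\ell+(\ell-t)+(\tau-t)>N+\ell>\zeta.$$

Hence $J(u)<J(\bar u)$ for small $r$. Since $\delta$ was arbitrary, $\bar u$ is not a local solution in $L^\infty(\Omega)$.

*The standard bilinear form.* We have $b\in W^{2,q}(\Omega)$ for $N/2<q<N/(2-s)$. In terms of the new state $w=b-y$, the equation becomes

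$$
-\Delta w+w+uw=-\Delta b+b\in L^q(\Omega),\qquad\partial_nw=0,
$$

and the target becomes $b-y_d\in L^p(\Omega)$. The switching function is unchanged.

For $N=3$ and $p=2$, condition (5.4) holds whenever $\lambda=\gamma<6/5$. For instance, $\lambda=\gamma=10/9$ permits $\kappa=1$ and $s=1/20$. The first-order cost is then $O(r^{5.7})$, whereas the mixed term gains at least $c\,\delta^2r^{5.6}$. Since $\sigma>0$ a.e., the critical cone is $\{0\}$, so second-order conditions on that cone do not detect the failure.

### 5.2. Example 2: interaction of two distant zeros

Let $N\le3$, $a>\mu$, $\ell>0$ and $M\ge1$. Prescribe

$$
\varphi=|x|^a,\quad b=1\ \text{ in }B_{1/8}(0),\qquad\quad\varphi=M,\quad b=M^{-1}|x-x^*|^\ell\ \text{ in }B_{1/8}(x^*).
$$

Extend $\varphi$ and $b$ smoothly and positively to the rest of $\bar\Omega$, constant near $\Gamma$. Then $\varphi\in W^{2,p}(\Omega)$. Let $h=bu$.

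For $r,\rho<1/8$ and $0<\delta\le1$, take $u=\delta\,\mathbf 1_{B_\rho(0)\cup B_r(x^*)}$. By (5.3), $y_u\ge c\,\delta\rho^N$ in $B_r(x^*)$. As $N\le3$, we also have $\|y_u\|_2\le C\|bu\|_1$. Thus (5.2) gives

$$
J(u)-J(\bar u)\le C\delta\big(\rho^{N+a}+r^{N+\ell}\big)+C\delta^2\rho^{2N}-cM\delta^2\rho^Nr^N, \tag{5.6}
$$

with $c,C>0$ independent of $M,\delta,\rho,r$. We use two choices of the parameters.

**(a)** Let $\gamma\ge1$ and $\mu<N/\gamma$. Take $a=N/\gamma$, $\ell=N\gamma$, $\delta=1$ and $\rho=r^\gamma$. Then $(\Phi_\gamma)$ and $(S_{1/\gamma})$ hold, and the right-hand side of (5.6) is at most $(3C-cM)r^{N(1+\gamma)}$. For large $M$, letting $r\to0$ shows that $\bar u$ is not a local solution in $L^2(\Omega)$.

**(b)** Let $\gamma<1$. Take $a=\ell=N/\gamma>N$, $\rho=r$ and $M>C/c$. Then $(S_\gamma)$ holds. For every fixed $\delta$, the right-hand side of (5.6) is negative when $r$ is small. So $\bar u$ is not a local solution in $L^\infty(\Omega)$.

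### 5.3. Example 3: a nonconvex Hamiltonian

Let $N\ge2$ and suppose that (1.4) fails, that is, $a:=N/\gamma>\mu$. Let $\varphi=|x|^a$ in $B_1(0)$, extended smoothly and positively, and constant near $\Gamma$. Put

$$
b(x)=|x-x^*|^{a/2},\qquad h(x,u)=u\Big[(u-b(x))^2+e^{-1/|x-x^*|}\Big].
$$

For a.a. $x$, the value $\bar u(x)=0$ is the unique minimizer of the Hamiltonian on $[0,1]$. Moreover, $\sigma\ge\varphi\,|x-x^*|^a$, so $(S_\gamma)$ holds.

Fix $\delta\in(0,1]$ and $\kappa$ with $\kappa\min\{a,1\}>N+a/2$. For small $r$ put $\rho=r^\kappa$ and

$$
u=\delta\,\mathbf 1_{B_\rho(0)}+b\,\mathbf 1_{B_r(x^*)}.
$$

Then $\|u\|_\infty\le\delta$. We have $c\,\delta\le h(\cdot,u)\le C$ in $B_\rho(0)$ and $0\le h(\cdot,u)\le e^{-1/r}$ in $B_r(x^*)$. By (5.2), (5.3) and (2.5) with $\tau=1$,

$$
J(u)-J(\bar u)\le C\big(\rho^{N+a}+\rho^{N+1}+e^{-1/r}\big)-c\,\delta\,\rho^Nr^{N+a/2}.
$$

By the choice of $\kappa$, this is negative for small $r$. Hence $\bar u$ is not a local solution in $L^\infty(\Omega)$.

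### 5.4. Sharpness of the exponents

**Theorem 5.1.** *Let $N\ge2$, $N/2<p<\infty$ and $0<\lambda\le\gamma<\infty$. Suppose that neither (1.4) nor (4.1) holds. Then there is a problem (5.1), affine in $u$, in which $\bar u=0$ satisfies the Pontryagin principle, $(\Phi_\gamma)$, $(S_\lambda)$ and $(D_\lambda)$, but is not a local solution in $L^2(\Omega)$.*

*Proof.* In an affine problem, $(S_\lambda)$ implies $(D_\lambda)$ by (4.4) and Lemma 2.2. The failure of (1.4) means $\mu<N/\gamma$.

Let $\theta<1$. Then the second inequality of (4.1) implies the first, so the second must fail. Thus (5.4) holds and Example 1 applies.

Let $\theta\ge1$, which forces $N\le3$. Now the first inequality of (4.1) implies the second, so $\gamma\lambda\le1$. Put $\gamma'=\max\{\gamma,1\}$. Then $\mu<N/\gamma'$ and $\lambda\le1/\gamma'$. Example 2(a), with $\gamma'$ in place of $\gamma$, has all the required properties. ∎

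*Proof of Theorem 1.1.* In (i), sufficiency is Theorem 4.1(a), and necessity follows from Example 3. In (ii), sufficiency is Corollary 4.2. If (1.5) fails, then so does the stronger condition (1.4), and Theorem 5.1 with $\lambda=\gamma$ provides a counterexample. ∎

The counterexamples in the sense of $L^\infty(\Omega)$ announced in the introduction are Example 3 for part (i), and Examples 1 and 2(b) for part (ii). Example 1 covers $\theta<1$, $\theta\gamma<1$, and Example 2(b) covers $\theta\ge1$, $\gamma<1$.

**Remark 5.2.** If only stationarity is assumed, the hypothesis $\gamma=\infty$ of [2] cannot be replaced by any finite exponent. Take $\varphi\equiv1$ and $h=|x|^{N/\gamma}u-u^2$ in (5.1). Then $\bar u=0$ is stationary and satisfies $(S_\gamma)$. For $u=\delta\,\mathbf 1_{B_\rho(0)}$, Lemmas 2.1 and 2.3 give
$$J(u)-J(\bar u)=-\delta^2|B_\rho(0)|+o(\rho^N)\qquad(\rho\to0).$$

### 5.5. Example 4: a local solution with a switching surface

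The criterion with two exponents also applies to controls that switch along a surface. Let $N=3$ and $\bar u=\mathbf 1_{\{x_1<0\}}$. Consider the functional in (5.1) with

$$
-\Delta y+y+uy=(u-\bar u(x))\,x_1,\quad \partial_ny=0,\qquad y_d=\Delta\varphi-(1+\bar u)\varphi .
$$

Here $\varphi$ is smooth, equals $|x-x^*|^2$ near $x^*$, is positive elsewhere, and is constant near $\Gamma$.

Then $\bar y=0$, $\bar\varphi=\varphi$ and $\sigma=\varphi x_1$, so $\bar u$ is stationary. Conditions $(\Phi_{3/2})$ and $(S_1)$ hold. Since the equation is affine in $u$, so do the Pontryagin principle and $(D_1)$. The target is bounded, and (4.1) is satisfied with $p=3$, $\gamma=3/2$ and $\lambda=1$. By Theorem 4.1(b), $\bar u$ is a strict local solution in $L^2(\Omega)$. The sufficiency theorems of [2] do not apply here, because $\partial_u^2H=0$ on $[0,1]$ and $(S_\gamma)$ fails for every $\gamma>1$.
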